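# A hybrid maximum principle at junctions of several regions for optimal control problems with spatially heterogeneous dynamics, and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayen, Bouali and Bourdin (SIAM Journal on Control and Optimization, 2024) proved a hybrid maximum principle for optimal trajectories that change region only by crossing transversally a $\mathrm C^1$ interface between two regions. We treat trajectories that meet the boundaries of the regions finitely many times, possibly tangentially and possibly at junctions of any number of regions. Near a junction, a competitor can make a detour through regions that the optimal trajectory never visits. Suppose that the detour runs through convex cones in a $\mathrm C^1$ chart and that the available velocities satisfy a qualification condition. We prove that it then yields a necessary condition: the costate jump splits along a chain of intermediate covectors, each obeying a Hamiltonian inequality. For smooth interfaces we recover the earlier theorem, with transversality of the optimal control weakened to the existence of transverse control values. We also prove a converse. At junctions of finitely many convex conical regions, under controllability, normality and nontangency assumptions, the new conditions are equivalent to first-order stationarity.

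**Key words.** Optimal control, heterogeneous dynamics, hybrid maximum principle, junctions.

**MSC codes.** 34A38, 49K15.

## 1. Introduction

### 1.1. General context

The *Pontryagin Maximum Principle* [20] has many extensions to systems that switch between several dynamics (see, *e.g.*, [12, 13, 22]). They are known as *Hybrid Maximum Principles* (in short, HMP). We are concerned with *spatially heterogeneous* dynamics, for which the state space is divided into open regions and the position of the state selects the vector field.

In this setting the costate jumps when the trajectory changes region. For a transverse crossing of a smooth interface, the jump is normal to the interface and preserves the Hamiltonian. This statement appears in [2, 16], and we refer to [4] for a proof and a discussion of the earlier arguments. It was extended in [5] to a Lipschitz interface between two regions. For time crisis problems, transversality is replaced in [6] by a boundedness hypothesis on a regularizing sequence. Trajectories sliding along an interface are studied in [2, 17].

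Points where several regions meet are present in the Hamilton–Jacobi theory of stratified domains [3, 10] and in regularization methods [9]. They also arise for shortest paths in polyhedral media, where local optimality is expressed by versions of Snell's law [18, 19]. Optimal trajectories can pass through such a point for an open set of data (see Section 3.3.1).

### 1.2. The theorem of Bayen, Bouali and Bourdin

Our starting point is [4, Theorem 3.1]. At each crossing time it requires that exactly two regions meet along a $\mathrm C^1$ hypersurface, and that the optimal velocity be uniformly transverse to it. The proof adapts the augmentation technique of Dmitruk and Kaganovich [13]. The control is left unperturbed near the crossing times, so that competitors inherit transversality and visit the same regions as the optimal trajectory.

At a junction such competitors are too few. Consider a trajectory going from one square of a checkerboard to the diagonally opposite one. Every competitor that visits the same two squares passes through their common vertex, so the comparison cannot show whether cutting the corner would be better.

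### 1.3. Framework and contributions of the present work

We describe a way of going around a junction by an *itinerary*, that is, a sequence of convex conical *cells* connected by *gates* (Definition 2.3). Our results are the following.

- Theorem 3.1 gives, for every choice of *regular* itineraries (Definition 2.5), a nontrivial costate whose jumps split into one elementary jump per gate. Each intermediate covector satisfies a Hamiltonian inequality for the dynamics of its cell. The optimal trajectory need not be transverse.
- Corollary 3.1 is the case of a smooth interface. It contains [4, Theorem 3.1] and only requires *some* control values to be transverse.
- Theorem 3.2 shows, under the additional assumptions (A1)–(A4), that no first-order condition is missing. It also characterizes local optimality for a class of problems with state-independent subdynamics.

To our knowledge, neither the chain condition nor its converse has appeared for nonlinear regional problems. As in [4], sliding and the Zeno phenomenon are excluded. Our geometric hypothesis does not cover every Lipschitz interface, so the present results and those of [5] are complementary.

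The proof uses several known ideas. Arcs are perturbed separately, as in [12, 13]. Time is reparametrized as in [14], and multipliers are obtained from Brouwer's theorem and convex separation, as in [8, 20, 22]. The insertion of a short mode is a standard variation for switched systems [15]. Our condition (R1) is a relative of the inward pointing conditions used for state constraints [1, 21]. For uncontrolled flows, the dependence of first variations on the order of crossings is analyzed in [11]. The additional task here is to insert modes that cannot be chosen freely: each inserted arc must lie in the region whose dynamics it uses.

### 1.4. Organization of the paper

Section 2 introduces the problem, itineraries and chains. Section 3 contains the two theorems, an example and two counterexamples. The theorems are proved in Appendices A and B.

## 2. Preliminaries and the notion of itinerary

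We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|_{\mathrm C}$ for the uniform norm, and $\nabla g$ for the transpose of the Jacobian matrix $Dg$. The normal cone to a convex set $\mathrm S$ at $y\in\mathrm S$ is
$$\mathrm N_{\mathrm S}[y]:=\{\xi\mid \langle\xi,y'-y\rangle\le0\ \text{for all }y'\in\mathrm S\}.$$

A *cone* is a nonempty set stable under multiplication by positive numbers. The *polar* of a cone $G$ is $G^\circ:=\{q\mid\langle q,a\rangle\le0\ \text{for all }a\in G\}$. Every open convex cone $C$ satisfies
$$\overline C+C\subset C. \tag{2.1}$$
A *chart at* $z\in\mathbb R^n$ is a $\mathrm C^1$ diffeomorphism $\Theta$ from an open neighborhood of $z$ onto an open subset of $\mathbb R^n$, with $\Theta(z)=0$ and $D\Theta(z)=\mathrm{Id}$.

### 2.1. The hybrid optimal control problem and stationary pairs

Let $(X_j)_{j\in\mathcal J}$ be disjoint nonempty open subsets of $\mathbb R^n$, called *regions*. Each region carries a $\mathrm C^1$ *subdynamics* $h_j:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and a nonempty control set $\mathrm U_j\subset\mathbb R^m$. We set
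$$H_j(x,u,p):=\langle p,h_j(x,u)\rangle,\qquad V_j(z):=\operatorname{conv}h_j(z,\mathrm U_j).$$
Fix $T>0$, two $\mathrm C^1$ functions $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^\ell$, and a nonempty closed convex set $\mathrm S\subset\mathbb R^\ell$. We consider the problem
$$
(\mathrm{HP})\qquad
\begin{array}{ll}
\text{minimize}&\phi(x(0),x(T)),\\
\text{subject to}&(x,u)\in\mathrm{AC}([0,T],\mathbb R^n)\times\mathrm L^\infty([0,T],\mathbb R^m),\\
&\dot x(t)=h_j(x(t),u(t))\ \text{ and }\ u(t)\in\mathrm U_j\ \text{ when }x(t)\in X_j,\\
&g(x(0),x(T))\in\mathrm S,
\end{array}
$$
whose constraints are understood as follows.

**Definition 2.1** (Admissible pair). *A pair $(x,u)\in\mathrm{AC}\times\mathrm L^\infty$ is admissible if $g(x(0),x(T))\in\mathrm S$ and there exist a partition $0=\tau_0<\dots<\tau_N=T$ and indices $j(1),\dots,j(N)$ such that:*

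*(i) $x(t)\in X_{j(k)}$ for all $t\in(\tau_{k-1},\tau_k)$, with $x(0)\in X_{j(1)}$ and $x(T)\in X_{j(N)}$;*

*(ii) $u(t)\in\mathrm U_{j(k)}$ and $\dot x(t)=h_{j(k)}(x(t),u(t))$ for a.e. $t\in(\tau_{k-1},\tau_k)$.*

*The times $\tau_1,\dots,\tau_{N-1}$ are called contact times.*

The setting of [4] corresponds to $\mathrm U_j=\mathrm U$ and $j(k)\ne j(k+1)$. We allow $j(k)=j(k+1)$, so a trajectory may touch a boundary and return.

From now on $(x^*,u^*)$ is a fixed admissible pair, and $\tau_k$, $j(k)$ refer to this pair. We write
$$z_k:=x^*(\tau_k),\qquad I_k:=[\tau_{k-1},\tau_k],\qquad f_k:=h_{j(k)}.$$
The values of $\phi,g,\nabla\phi,\nabla g$ at $(x^*(0),x^*(T))$ are denoted by $\phi^*,g^*,\nabla\phi^*,\nabla g^*$. We denote by $\mathrm{PAC}$ the space of $\mathbb R^n$-valued functions $p$, continuous at $0$ and $T$, whose restriction to each $(\tau_{k-1},\tau_k)$ has an absolutely continuous extension to $I_k$. Their one-sided limits are written $p^\pm(\tau_k)$, and their values at contact times play no role.

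**Definition 2.2** (Stationary pair). *The pair $(x^*,u^*)$ is stationary if, for all $R>0$ and $\theta>0$, there exists $\eta>0$ such that*
$$\phi(x(0),x(T))\ge\phi^*-\theta\|x-x^*\|_{\mathrm C}$$
*for every admissible $(x,u)$ with $\|u\|_{\mathrm L^\infty}\le R$ and $\|x-x^*\|_{\mathrm C}+\|u-u^*\|_{\mathrm L^1}\le\eta$. It is a strong local solution if $\phi(x(0),x(T))\ge\phi^*$ for every admissible $(x,u)$ with $\|x-x^*\|_{\mathrm C}$ small enough.*

Global, strong local and $\mathrm L^1$–local solutions are all stationary.

### 2.2. Itineraries and chains of covectors

**Definition 2.3** (Itinerary). *An itinerary at a contact time $\tau_k$ consists of a chart $\Theta$ at $z_k$, an integer $r\ge1$, indices $j_0=j(k),j_1,\dots,j_r=j(k+1)$, open convex cones $C_0,\dots,C_r$ (the cells) and closed convex cones $G_1,\dots,G_r$ (the gates), such that:*

*(i) $\Theta^{-1}(C_i)\subset X_{j_i}$ for $0\le i\le r$;*

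*(ii) $G_i\subset\overline{C_{i-1}}\cap\overline{C_i}$ for $1\le i\le r$;*

*(iii) for $t$ near $\tau_k$, the point $\Theta(x^*(t))$ lies in $\overline{C_0}$ if $t\le\tau_k$ and in $\overline{C_r}$ if $t\ge\tau_k$.*

**Definition 2.4** (Chain). *A chain of level $c\in\mathbb R$ along this itinerary is a family $q_0,\dots,q_r\in\mathbb R^n$ such that*
$$q_i-q_{i-1}\in G_i^\circ\quad(1\le i\le r),\qquad \sup_{\omega\in\mathrm U_{j_i}}H_{j_i}(z_k,\omega,q_i)\le c\quad(0\le i\le r). \tag{2.2}$$

**Definition 2.5** (Regular itinerary). *The itinerary is regular if:*

*(R1) every gate can be crossed, that is, for $1\le i\le r$ there exist $a\in G_i$, $v^-\in V_{j_{i-1}}(z_k)$ and $v^+\in V_{j_i}(z_k)$ with $a-v^-\in C_{i-1}$ and $a+v^+\in C_i$;*

*(R2) the only chain of level $0$ with $q_0=q_r=0$ is the zero chain.*

*Remark 2.1.* (i) Regularity involves only the cones and the velocities available at $z_k$. It does not involve $u^*$.

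(ii) Gates may have any dimension, a region may occur several times, and a cell may be only a part of a region. Nothing is assumed about regions absent from the itinerary.

(iii) For polyhedral regions one takes $\Theta(x)=x-z_k$. For curved regions, let $F:\mathbb R^n\to\mathbb R^s$ be $\mathrm C^1$, with $F(z_k)=0$, and suppose that $DF(z_k)$ has a right inverse $B$. Then
$$\Theta(x):=x-z_k+B\big(F(x)-DF(z_k)(x-z_k)\big) \tag{2.3}$$
is a chart near $z_k$, and $DF(z_k)\Theta(x)=F(x)$. In this chart, every set obtained by prescribing the signs of the components of $F$ is a convex cone.

**Proposition 2.1.** *Condition* (R2) *holds in each of the following cases.*

*(i) $r=1$.*

*(ii) There is a subspace $L$, contained in every gate, such that $0\in\operatorname{Int}(V_{j_i}(z_k)+L)$ for $1\le i<r$.*

*(iii) There are points $a_i\in G_i$ $(1\le i\le r)$ and $b_i\in C_i$ $(1\le i<r)$ with the following properties for $1\le i<r$. The vectors $b_i-a_i$ and $a_{i+1}-b_i$ belong to $\mathbb R_+V_{j_i}(z_k)$, the gate $G_i$ spans a hyperplane $\Pi_i$ that does not contain $b_i$, and $a_i$ is interior to $G_i$ in $\Pi_i$.*

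Case (iii) says that the system frozen at $z_k$ can follow the itinerary through faces of codimension one.

*Proof.* Case (i) is immediate. Let $(q_i)$ be a chain of level $0$ with $q_0=q_r=0$.

In case (ii), each $q_i-q_{i-1}$ is orthogonal to $L$, hence so is each $q_i$. For $1\le i<r$, the form $\langle q_i,\cdot\rangle$ is then nonpositive on $V_{j_i}(z_k)+L$, so $q_i=0$.

In case (iii), telescoping gives
$$\sum_{i=1}^r\langle q_i-q_{i-1},a_i\rangle+\sum_{i=1}^{r-1}\big(\langle q_i,b_i-a_i\rangle+\langle q_i,a_{i+1}-b_i\rangle\big)=\langle q_r,a_r\rangle-\langle q_0,a_1\rangle=0.$$
All inner products on the left are nonpositive, so all vanish. For $i<r$, since $a_i$ is interior to $G_i$ in $\Pi_i$, the vector $q_i-q_{i-1}$ is orthogonal to $\Pi_i$. If $q_{i-1}=0$, then $q_i$ is orthogonal both to $\Pi_i$ and to $b_i-a_i\notin\Pi_i$, so $q_i=0$. We conclude by induction. □

## 3. A HMP at junctions and its converse

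### 3.1. HMP and comments

**Theorem 3.1** (HMP at junctions). *Let $(x^*,u^*)$ be a stationary pair of Problem* (HP), *and choose a regular itinerary at each contact time. Then there exists $(p,p^0,\xi,c)\in\mathrm{PAC}\times\mathbb R_+\times\mathrm N_{\mathrm S}[g^*]\times\mathbb R$, with $(p,p^0,\xi)\ne0$, satisfying:*

*(i) the adjoint equation $-\dot p(t)=\nabla_xH_{j(k)}(x^*(t),u^*(t),p(t))$ for a.e. $t\in I_k$ and all $k$;*

*(ii) the endpoint transversality condition*
$$\begin{pmatrix}p(0)\\-p(T)\end{pmatrix}=p^0\nabla\phi^*+\nabla g^*\xi;$$

*(iii) the maximization condition $u^*(t)\in\arg\max_{\omega\in\mathrm U_{j(k)}}H_{j(k)}(x^*(t),\omega,p(t))$ for a.e. $t\in I_k$ and all $k$;*

*(iv) the constancy condition $H_{j(k)}(x^*(t),u^*(t),p(t))=c$ for a.e. $t\in I_k$ and all $k$;*

*(v) the junction condition: along the itinerary chosen at each $\tau_k$, there is a chain $q_0,\dots,q_r$ of level $c$ with*
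$$q_0=p^-(\tau_k),\qquad q_r=p^+(\tau_k).$$

*If $g$ is submersive at $(x^*(0),x^*(T))$, then $(p,p^0)\ne0$. Moreover, stationarity is only needed with respect to pairs whose successive regions are those listed by the chosen itineraries.*

*Proof.* See Appendix A. □

A quadruple in $\mathrm{PAC}\times\mathbb R_+\times\mathrm N_{\mathrm S}[g^*]\times\mathbb R$ satisfying (i)–(iv) will be called a *multiplier*. It is *compatible* with the chosen itineraries if it also satisfies (v).

**Corollary 3.1** (Smooth interfaces). *Let $(x^*,u^*)$ be stationary with respect to the admissible pairs that have the same sequence of regions, and let $g$ be submersive at $(x^*(0),x^*(T))$. Suppose that, for each contact time $\tau_k$, there is a $\mathrm C^1$ function $F_k$ such that $X_{j(k)}=\{F_k<0\}$ and $X_{j(k+1)}=\{F_k>0\}$ near $z_k$. Suppose also that there are $\omega^-\in\mathrm U_{j(k)}$ and $\omega^+\in\mathrm U_{j(k+1)}$ with*
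$$\langle\nabla F_k(z_k),f_k(z_k,\omega^-)\rangle>0,\qquad\langle\nabla F_k(z_k),f_{k+1}(z_k,\omega^+)\rangle>0. \tag{3.1}$$
*Then there is a multiplier with $(p,p^0)\neq0$ such that $p^+(\tau_k)-p^-(\tau_k)\in\mathbb R\nabla F_k(z_k)$ at every contact time.*

*Proof.* Use the chart (2.3) with $F=F_k$. Take $r=1$, let $G_1:=\nabla F_k(z_k)^\perp$, and let $C_0$, $C_1$ be the open half-spaces on which $\langle\nabla F_k(z_k),\cdot\rangle$ is negative and positive, respectively. Condition (R1) holds with $a=0$ by (3.1), and (R2) holds since $r=1$. Finally $G_1^\circ=\mathbb R\nabla F_k(z_k)$. □

*Remark 3.1.* (i) The transverse conditions of [4] require (3.1), with a uniform positive lower bound, for $\omega^\mp=u^*(t)$ and almost all $t$ just before and just after $\tau_k$. Hence Corollary 3.1 contains [4, Theorem 3.1]. If $0$ is interior to $V_{j(k)}(z_k)$ and $V_{j(k+1)}(z_k)$, then (3.1) holds whatever the order of tangency of $x^*$.

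(ii) Condition (v) involves the subdynamics of regions in which $x^*$ spends no time. When a gate is not a subspace, it also imposes sign conditions on the elementary jumps.

(iii) The multiplier may have to depend on the itineraries, and (R1) cannot be omitted. See Sections 3.3.2 and 3.3.3.

### 3.2. A converse statement

Consider the following assumption.

**(A1)** For each contact time $\tau_k$ there is a chart $\Theta$ at $z_k$ whose domain $W$ meets finitely many regions, and each of these satisfies $X_j\cap W=\Theta^{-1}(K_j)$ for an open convex cone $K_j$.

The objects $\Theta$, $W$, $K_j$ depend on $k$. Every sequence $j_0=j(k),\dots,j_r=j(k+1)$ of indices of these regions, with $r\ge1$, defines a *standard itinerary* by
$$C_i:=K_{j_i},\qquad G_i:=\overline{C_{i-1}}\cap\overline{C_i}.$$
We will also use three further assumptions.

**(A2)** For each contact time $\tau_k$ there is a subspace $L_k$ such that $K_j+L_k=K_j$ and $0\in\operatorname{Int}(V_j(z_k)+L_k)$ for all regions meeting $W$.

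**(A3)** The only multiplier with $p^0=0$ and $p^+(\tau_k)-p^-(\tau_k)\in L_k^\perp$ at all contact times is zero.

**(A4)** There is $\beta_0>0$ such that, for $t\neq\tau_k$ near each contact time $\tau_k$, the distance from $x^*(t)$ to the complement of its region is at least $\beta_0|t-\tau_k|$.

Assumption (A2) is a pointwise form of the *normal controllability* used for stratified problems [3]. Assumption (A3) excludes abnormal multipliers.

**Theorem 3.2** (Converse). *Let $(x^*,u^*)$ be admissible and satisfy* (A1)–(A3). *Then all standard itineraries are regular. Consider the property*

**(E)** *for every choice of standard itineraries, there is a compatible multiplier with $p^0=1$.*

*(i) If* (A4) *holds, then $(x^*,u^*)$ is stationary if and only if* (E) *holds.*

*(ii) Suppose, instead of* (A4), *that the $h_j$ do not depend on $x$, that the charts in* (A1) *are translations, that $\phi$ is convex and that $g$ is affine. Then $(x^*,u^*)$ is a strong local solution if and only if* (E) *holds.*

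*Proof.* See Appendix B. □

*Remark 3.2.* (i) In Theorem 3.2 the competitors may have any finite number of contact times and may visit the regions in any order.

(ii) Assumption (A3) holds if the initial state is fixed, the final state is free (so that $g(x^0,x^1)=x^0$), and (A2) holds with all $L_k=\{0\}$. Indeed, $p^0=0$ gives $p=0$ on the last arc, hence $c=0$. Conditions (iii) and (iv) then make $\langle p^-(\tau_k),\cdot\rangle$ nonpositive on $V_{j(k)}(z_k)$, so $p^-(\tau_k)=0$. Thus $p=0$ and $\xi=p(0)=0$.

### 3.3. An example and two counterexamples

In all three, $n=2$, $T=2$, and the only contact time is $\tau_1=1$. In the first two, $X_1,\dots,X_4$ are the open quadrants, numbered counterclockwise from $X_1=(0,\infty)^2$. Then (A1) holds at the origin with $\Theta=\mathrm{Id}$.

#### 3.3.1. Optimal trajectories through a vertex

Let every $\mathrm U_j$ be the closed unit disc, and let $h_1=h_3=u$ and $h_2=h_4=\gamma u$, with $\gamma>0$. Put $e_\alpha:=(\cos\alpha,\sin\alpha)$ and fix $\alpha,\beta\in(0,\pi/2)$. We minimize $-\langle e_\beta,x(2)\rangle$ subject to $x(0)=-e_\alpha$. Let $x^*(t):=(t-1)e_\alpha$ for $t\le1$ and $x^*(t):=(t-1)e_\beta$ for $t\ge1$, and let $u^*:=\dot x^*$. We claim that this pair is a strong local solution if and only if
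$$\gamma^2\big(1+|\sin^2\alpha-\sin^2\beta|\big)\le1. \tag{3.2}$$

Theorem 3.2(ii) applies, by Remark 3.2(ii). The only multiplier with $p^0=1$ has $c=1$, $p=e_\alpha$ on $[0,1)$ and $p=e_\beta$ on $(1,2]$.

The itinerary $(3,2,1)$ has gates $\mathbb R_+(-1,0)$ and $\mathbb R_+(0,1)$. Condition (v) asks for $q=(q^1,q^2)$ with
$$q^1\ge\cos\alpha,\qquad q^2\ge\sin\beta,\qquad\gamma|q|\le1.$$
Such a $q$ exists exactly when $\gamma^2(\cos^2\alpha+\sin^2\beta)\le1$. Likewise, the itinerary $(3,4,1)$ gives $\gamma^2(\sin^2\alpha+\cos^2\beta)\le1$. Together these two inequalities are (3.2).

Conversely, assume (3.2) and take any standard itinerary. Since $\gamma\le1$, both $e_\alpha$ and $e_\beta$ satisfy the Hamiltonian inequality of (2.2) in all four regions. If some gate is $\{0\}$, use $e_\alpha$ before it and $e_\beta$ after it. Otherwise, let $i$ be the first position with $j_i=1$, and let $l<i$ be the last earlier position with $j_l=3$. The indices strictly between them form a nonempty string consisting only of 2's or only of 4's. Use $e_\alpha$ up to $l$, the corresponding covector $q$ along this string, and $e_\beta$ from $i$ on. Thus (E) holds.

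For $\gamma<1$, condition (3.2) holds on a nonempty open set of data $(\alpha,\beta)$. Note also that the direct itinerary $(3,1)$ has gate $\{0\}$, so it is compatible with the above multiplier for all $\alpha,\beta,\gamma$. On its own, it would not even reject a broken line in a homogeneous medium.

#### 3.3.2. The multiplier may depend on the itinerary

Let $h_1=h_3=(1,1)$ and $h_2=h_4=(2,2)$. We minimize $-x_1(2)-x_2(2)$ subject to $x(0)=(-1,-1)$. The only admissible trajectory is $x^*(t)=(t-1,t-1)$, which is therefore optimal.

The itinerary $(3,2,1)$ is regular. Indeed, the points $a_1=(-3,0)$ and $a_2=(0,3)$ give (R1), and Proposition 2.1(iii) applies with $b_1=(-1,2)$. By symmetry, $(3,4,1)$ is regular too.

A multiplier satisfies $p^+(1)=(p^0,p^0)$ and $p^-_1(1)+p^-_2(1)=c=2p^0$. Compatibility with $(3,2,1)$ gives $2(p_1^-(1)+p^0)\le2p^0$, that is, $p^-_1(1)\le0$. Compatibility with $(3,4,1)$ gives $p^-_2(1)\le0$. Hence only the zero multiplier is compatible with both.

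#### 3.3.3. Condition (R1) cannot be omitted

Take the dynamics $(x_2,u)$ in $\{x_1<0\}$ and $(1,0)$ in $\{x_1>0\}$, with $u\in[-2,2]$. We minimize $x_2(2)$ subject to $x(0)=(-\frac12,1)$ and $x_1(2)=1$.

Every admissible trajectory satisfies $x_1(t)=t-1$ on $[1,2]$ and $x_1<0$ just before time $1$. Hence $x_2(2)=x_2(1)\ge0$. The control $u^*=-1$, with $x^*(t)=(-\frac12(1-t)^2,1-t)$ on $[0,1]$ and $x^*(t)=(t-1,0)$ on $[1,2]$, is therefore optimal.

The itinerary formed by the two half-planes and the gate $\{x_1=0\}$ satisfies (R2) but not (R1). Consider a compatible multiplier. Since $u^*$ is interior, $p_2=0$ on $[0,1)$, so $p_1=-\dot p_2=0$ there and $c=0$. On $(1,2]$ we have $p_1=c=0$ and $p_2=-p^0$. As $p_2$ does not jump, $p^0=0$. The multiplier is therefore zero.

## Appendix A. Proof of Theorem 3.1

We perturb the $N$ arcs of $x^*$ independently and insert short arcs issued from the gates. Brouwer's theorem closes the gaps between these pieces, and (2.1) keeps each piece in its region. The covectors $q_i$ are the multipliers of the gap equations.

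All measures below are nonnegative and finitely supported. For such a measure $\mu$ on $\mathrm U_j$, we write $|\mu|$ for its mass and set $h_j(z,\mu):=\sum_\omega\mu(\omega)h_j(z,\omega)$.

### A.1. Long arcs and short arcs

Let $\mathcal L_k\subset(\tau_{k-1},\tau_k)$ be the set of Lebesgue points of $t\mapsto f_k(x^*(t),u^*(t))$. Let $Z_k(t,s)$ be the transition matrix of $A_k(t):=D_xf_k(x^*(t),u^*(t))$.

An *arc variation* on $I_k$ is a triple $(w_k^0,\lambda_k,\nu_k)$, where $w_k^0\in\mathbb R^n$, $\lambda_k\in\mathrm L^\infty(I_k,\mathbb R)$, and $\nu_k$ is a measure on $\mathcal L_k\times\mathrm U_{j(k)}$. It defines
$$
\begin{aligned}
w_k(t):={}&Z_k(t,\tau_{k-1})w_k^0+\int_{\tau_{k-1}}^t\lambda_k(s)Z_k(t,s)\dot x^*(s)\,ds\\
&+\sum_{(s,\omega),\ s\le t}\nu_k(s,\omega)Z_k(t,s)\big(f_k(x^*(s),\omega)-f_k(x^*(s),u^*(s))\big).
\end{aligned} \tag{A.1}
$$

Let the variation range over the convex hull of finitely many arc variations. The measures $\nu_k$ are then supported in one finite set, which we order. Its time components are called *needle times*.

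For small $\varepsilon>0$, define $u_k$ on $I_k$ as follows. To the right of each needle time $s$, place consecutive intervals of lengths $\varepsilon\nu_k(s,\omega)$, in the fixed order, and set $u_k=\omega$ on the corresponding interval. Elsewhere set $u_k=u^*$. Let $y_k$ solve
$$\dot y_k=(1+\varepsilon\lambda_k)f_k(y_k,u_k),\qquad y_k(\tau_{k-1})=x^*(\tau_{k-1})+\varepsilon w_k^0 .$$
Here $f_k$ is used on all of $\mathbb R^n$, regardless of the regions.

**Lemma A.1.** *For small $\varepsilon$, the solution $y_k$ exists on $I_k$, depends continuously on the variation, and satisfies $\|y_k-x^*\|_{\mathrm C(I_k)}=O(\varepsilon)$. Moreover, $y_k=x^*+\varepsilon w_k+o(\varepsilon)$ uniformly on each compact subset of $I_k$ containing no needle time. These estimates are uniform over the convex hull.*

*Proof.* The controls $u_k$ are uniformly bounded, depend continuously in $\mathrm L^1$ on the variation, and differ from $u^*$ on a set of measure $O(\varepsilon)$. Gronwall's lemma gives the first sentence. Since $f_k$ is $\mathrm C^1$, the difference $y:=y_k-x^*$ then satisfies
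$$\dot y=A_ky+\varepsilon\lambda_k\dot x^*+f_k(x^*,u_k)-f_k(x^*,u^*)+e,\qquad\|e\|_{\mathrm L^1}=o(\varepsilon).$$
The variation of constants formula and the Lebesgue point property give the expansion. □

A convex combination of velocities may point into a cell even though none of its constituents does. We therefore need to approximate it with an error proportional to the elapsed time.

**Lemma A.2.** *Let $\Theta$ be a chart at $z$, let $f=\pm h_j$, and let $\Omega\subset\mathrm U_j$ be finite. Put $B:=\max_{\omega\in\Omega}|f(z,\omega)|$ and fix $\kappa\in(0,1)$. To each nonzero measure $\mu$ on $\Omega$ one can assign a control $v_\mu:[0,1]\to\Omega$, depending continuously on $\mu$ in $\mathrm L^1$, with the following property. If $|\mu|=O(1)$ and $y(0)=z+O(\varepsilon)$, then for small $\varepsilon$ the solution of $\dot y=\varepsilon|\mu|f(y,v_\mu)$ exists on $[0,1]$, stays within $O(\varepsilon)$ of $z$, and satisfies*
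$$\Theta(y(s))=\Theta(y(0))+\varepsilon s\big(f(z,\mu)+e(s)\big),\qquad|e(s)|\le2B\kappa|\mu|+o(1),\qquad e(1)=o(1). \tag{A.2}$$
*The estimates are uniform in $s\in(0,1]$, $\mu$ and $y(0)$.*

*Proof.* Put $s_l:=(1-\kappa)^l$ for $l\ge0$. Divide each $(s_{l+1},s_l]$, in a fixed order, into intervals of relative lengths $\mu(\omega)/|\mu|$, and set $v_\mu=\omega$ on the corresponding interval. This control depends continuously on $\mu$ in $\mathrm L^1$. The function
$$E(s):=\int_0^s\big(|\mu|f(z,v_\mu(s'))-f(z,\mu)\big)\,ds'$$
vanishes at every $s_l$ and is $2B|\mu|$-Lipschitz. For $s\in(s_{l+1},s_l]$ we have $s-s_{l+1}\le\kappa s$. Hence $|E(s)|\le2B\kappa|\mu|s$, and $E(1)=0$.

Since $f$ is bounded near $\{z\}\times\Omega$, the solution exists and $y=z+O(\varepsilon)$. Therefore
$$\tfrac{d}{ds}\Theta(y(s))=\varepsilon|\mu|\big(f(z,v_\mu(s))+o(1)\big),$$
and integration gives (A.2). □

### A.2. The cone of variations

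We omit the index $k$ from the objects attached to the itinerary at $\tau_k$ when no confusion can arise. Let $\mathcal K$ be the product of the following convex cones.

1. For each arc, the set of arc variations.
2. For each contact time and $1\le i\le r$, the set of triples $(a_i,\mu_i^-,\mu_i^+)$ such that $a_i\in G_i$, the measures $\mu_i^-$ on $\mathrm U_{j_{i-1}}$ and $\mu_i^+$ on $\mathrm U_{j_i}$ are nonzero, and
$$b_i^-:=a_i-h_{j_{i-1}}(z_k,\mu_i^-)\in C_{i-1},\qquad b_i^+:=a_i+h_{j_i}(z_k,\mu_i^+)\in C_i .$$
This set is nonempty by (R1).
3. For each contact time and $1\le i<r$, the set of nonzero measures $\mu_i^0$ on $\mathrm U_{j_i}$.
4. The cone $\mathbb R_+(\mathrm S-g^*)$, whose elements are denoted by $\chi$.

With $\mathbf w:=(w_1(0),w_N(T))$, define on $\mathcal K$ the linear maps
$$\Lambda^0:=\langle\nabla\phi^*,\mathbf w\rangle,\qquad\Lambda^g:=(\nabla g^*)^\top\mathbf w-\chi,\qquad\Lambda^{\rm t}:=\sum_k\int_{I_k}\lambda_k+\sum|\mu| ,$$
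where the last sum runs over all the measures $\mu_i^-,\mu_i^+,\mu_i^0$. At each contact time, define also
$$
\begin{aligned}
\Lambda_{k,0}&:=w_k(\tau_k)-b_1^-,\\
\Lambda_{k,i}&:=b_i^++h_{j_i}(z_k,\mu_i^0)-b_{i+1}^-\qquad(1\le i<r),\\
\Lambda_{k,r}&:=b_r^+-w_{k+1}(\tau_k).
\end{aligned}
$$
Let $\Lambda:\mathcal K\to\mathbb R^d$ collect $\Lambda^g$, $\Lambda^{\rm t}$ and all the $\Lambda_{k,i}$. The set
$$\mathcal A:=\{(\Lambda^0(\zeta)+s,\Lambda(\zeta))\mid\zeta\in\mathcal K,\ s>0\}\subset\mathbb R\times\mathbb R^d$$
is nonempty and convex.

### A.3. The origin is not interior to $\mathcal A$

Suppose the contrary. Then there are $\theta_0>0$ and $\zeta_0,\dots,\zeta_d\in\mathcal K$ such that $\Lambda^0(\zeta_l)\le-2\theta_0$ and the $\Lambda(\zeta_l)$ are the vertices of a simplex $\Sigma$ with $0\in\operatorname{Int}\Sigma$. Put $\Delta:=\operatorname{conv}\{\zeta_0,\dots,\zeta_d\}$. The map $\Lambda$ is an affine bijection from $\Delta$ onto $\Sigma$. All estimates below are uniform on $\Delta$.

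By compactness there is $\delta>0$ such that, for all $\zeta\in\Delta$, the closed balls of radius $2\delta$ around $b_i^-$ and $b_i^+$ lie in $C_{i-1}$ and $C_i$, respectively. On $\Delta$, the measures $\mu_i^\pm,\mu_i^0$ have bounded masses and are supported in fixed finite sets. We choose $\kappa$ in Lemma A.2 so that $2B\kappa|\mu|\le\delta$ for all of them.

**Step 1: the pieces.** Let $\zeta\in\Delta$ and let $\varepsilon$ be small. After the change of time $dt'=(1+\varepsilon\lambda_k)\,dt$, the function $y_k$ becomes a trajectory $Y_k$ of $f_k$, of duration $\tau_k-\tau_{k-1}+\varepsilon\int_{I_k}\lambda_k$.

At each contact time, Lemma A.2 provides the following trajectories, each rescaled to the duration $\varepsilon|\mu|$ given by its measure.

- $P_i^+$ starts from $\Theta^{-1}(\varepsilon a_i)$ and uses $h_{j_i}$ and $\mu_i^+$. It ends at $z_k+\varepsilon b_i^++o(\varepsilon)$.
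- $P_i^-$ is the time reversal of the arc that starts from $\Theta^{-1}(\varepsilon a_i)$ and uses $-h_{j_{i-1}}$ and $\mu_i^-$. It is a trajectory of $h_{j_{i-1}}$ from $z_k+\varepsilon b_i^-+o(\varepsilon)$ to $\Theta^{-1}(\varepsilon a_i)$.
- For $i<r$, $P_i^0$ starts from the endpoint of $P_i^+$ and uses $h_{j_i}$ and $\mu_i^0$. It ends at $z_k+\varepsilon(b_i^++h_{j_i}(z_k,\mu_i^0))+o(\varepsilon)$.

Arrange the pieces in the order
$$Y_k\ \big|\ P_1^-\,P_1^+\,P_1^0\ \big|\ P_2^-\,P_2^+\,P_2^0\ \big|\ \cdots\ \big|\ P_r^-\,P_r^+\ \big|\ Y_{k+1}.$$
Consecutive pieces fit exactly, except at the $r+1$ bars. Number the bars from $0$ to $r$. The *gap* at bar $i$ is the endpoint of the piece on its left minus the starting point of the piece on its right. It equals $\varepsilon\Lambda_{k,i}(\zeta)+o(\varepsilon)$.

**Step 2: closing the gaps.** Let $\Phi_\varepsilon(\zeta)\in\mathbb R^d$ collect the vector $g(y_1(0),y_N(T))-g^*-\varepsilon\chi$, the total duration minus $T$, and all the gaps. By continuous dependence of solutions on initial points and controls, $\Phi_\varepsilon$ is continuous on $\Delta$. By Lemmas A.1 and A.2, $\Phi_\varepsilon/\varepsilon\to\Lambda$ uniformly.

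For small $\varepsilon$, the map $y\mapsto y-\varepsilon^{-1}\Phi_\varepsilon((\Lambda|_\Delta)^{-1}y)$ therefore sends $\Sigma$ into itself. Brouwer's theorem gives $\zeta_\varepsilon\in\Delta$ with
$$\Phi_\varepsilon(\zeta_\varepsilon)=0,\qquad\text{and hence}\qquad\Lambda(\zeta_\varepsilon)=o(1). \tag{A.3}$$

For $\zeta=\zeta_\varepsilon$, the pieces concatenate into an absolutely continuous function $x_\varepsilon$ on $[0,T]$, with a control $u_\varepsilon$. As $\chi$ ranges over the convex hull of finitely many elements of $\mathbb R_+(\mathrm S-g^*)$, for small $\varepsilon$ we have
$$g(x_\varepsilon(0),x_\varepsilon(T))=g^*+\varepsilon\chi\in\mathrm S.$$

**Step 3: each piece lies in its region.** Take $\zeta=\zeta_\varepsilon$ with $\varepsilon$ small. Along $P_i^+$, formulas (A.2) and (2.1) give
$$\varepsilon^{-1}\Theta(y(s))=(1-s)a_i+s\big(b_i^++e(s)\big)\in C_i\qquad(0<s\le1),$$
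because $a_i\in\overline{C_i}$ and $|e(s)|\le2\delta$. So $P_i^+$ lies in $X_{j_i}$, except possibly at its starting point. In the same way, $P_i^-$ lies in $X_{j_{i-1}}$, except possibly at its endpoint.

Along $P_i^0$, formulas (A.2) and (A.3) show that $\varepsilon^{-1}\Theta(y(s))$ is within $\delta+o(1)$ of $(1-s)b_i^++sb_{i+1}^-$. It belongs to $C_i$ by convexity, so $P_i^0$ lies in $X_{j_i}$.

Now consider $Y_k$ near a contact time $\tau_k$. Choose $\rho>0$, independent of $\varepsilon$, such that $[\tau_k-\rho,\tau_k]$ contains no needle time and, on this interval,
$$\Theta(x^*(t))\in\overline{C_0},\qquad|D\Theta(x^*(t))w_k(t)-w_k(\tau_k)|\le\delta\quad\text{for all }\zeta\in\Delta .$$
By (A.3), $w_k(\tau_k)=b_1^-+o(1)$. Lemma A.1 then gives, on this interval,
$$\Theta(y_k(t))=\Theta(x^*(t))+\varepsilon\big(b_1^-+e'(t)\big),\qquad|e'(t)|\le\delta+o(1).$$
This point lies in $\overline{C_0}+C_0\subset C_0$, so $y_k(t)\in X_{j(k)}$. This is the step that replaces transversality of $x^*$.

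The same argument, with $b_r^+$ and $C_r$, applies to $Y_{k+1}$ near $\tau_k$. On the remaining compact parts of the intervals $I_k$, the trajectory $x^*$ stays at a positive distance from the complement of $X_{j(k)}$, while $y_k-x^*=O(\varepsilon)$.

Thus $(x_\varepsilon,u_\varepsilon)$ is admissible. Its contact times are the instants separating $P_i^-$ from $P_i^+$, and its successive regions are those listed by the itineraries.

**Step 4: the contradiction.** The piece $Y_k$ is placed in $[0,T]$ by an increasing map $\psi_k$ with $\dot\psi_k=1+\varepsilon\lambda_k$, $\psi_k(t)=t+O(\varepsilon)$ and $x_\varepsilon\circ\psi_k=y_k$. The short pieces occupy times within $O(\varepsilon)$ of $\tau_k$ and stay within $O(\varepsilon)$ of $z_k$. Since $x^*$ is Lipschitz, $\|x_\varepsilon-x^*\|_{\mathrm C}\le M\varepsilon$ for some constant $M>0$.

The controls $u_\varepsilon$ are uniformly bounded. Outside a set of measure $O(\varepsilon)$, the control $u_\varepsilon$ is given by the functions $u^*\circ\psi_k^{-1}$. Approximating $u^*$ in $\mathrm L^1$ by continuous functions, and using $\dot\psi_k\le2$, we obtain $\|u_\varepsilon-u^*\|_{\mathrm L^1}\to0$. Finally, for small $\varepsilon$,
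$$\phi(x_\varepsilon(0),x_\varepsilon(T))=\phi^*+\varepsilon\Lambda^0(\zeta_\varepsilon)+o(\varepsilon)\le\phi^*-\theta_0\varepsilon .$$
This contradicts Definition 2.2 with $\theta<\theta_0/M$.

### A.4. Separation and conditions (i)–(iv)

Since $0\notin\operatorname{Int}\mathcal A$, some nonzero linear form is nonnegative on $\mathcal A$. Letting $s\to\infty$ and $s\to0$ in the definition of $\mathcal A$, we obtain a nonzero family $(p^0,\xi,c,(q_{k,i}))$, with $p^0\ge0$, such that
$$p^0\Lambda^0+\langle\xi,\Lambda^g\rangle+c\Lambda^{\rm t}-\sum_{k,i}\langle q_{k,i},\Lambda_{k,i}\rangle\ge0\quad\text{on }\mathcal K. \tag{A.4}$$
The left side is a sum of linear forms, one for each factor of $\mathcal K$. The factors can be scaled independently, so each form is nonnegative on its own factor. The factor containing $\chi$ gives $\xi\in\mathrm N_{\mathrm S}[g^*]$.

Put $\pi_k^-:=q_{k,0}$ and $\pi_k^+:=q_{k,r}$ for $1\le k<N$, and define $\pi_0^+$, $\pi_N^-$ by
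$$(\pi_0^+,-\pi_N^-):=p^0\nabla\phi^*+\nabla g^*\xi.$$
On the $k$-th arc set $p(t):=Z_k(\tau_k,t)^\top\pi_k^-$. Then (i) holds and $p^-(\tau_k)=\pi_k^-$. The factor of arc variations on $I_k$ gives
$$\langle\pi_{k-1}^+,w_k^0\rangle-\langle\pi_k^-,w_k(\tau_k)\rangle+c\int_{I_k}\lambda_k\ge0.$$
Write $H^*(t):=H_{j(k)}(x^*(t),u^*(t),p(t))$. By (A.1), this inequality reads
$$\langle\pi_{k-1}^+-p^+(\tau_{k-1}),w_k^0\rangle+\int_{I_k}\lambda_k\,(c-H^*)+\sum_{(s,\omega)}\nu_k(s,\omega)\big(H^*(s)-H_{j(k)}(x^*(s),\omega,p(s))\big)\ge0 .$$
Since $w_k^0$ is arbitrary, $p^+(\tau_{k-1})=\pi_{k-1}^+$, and in particular (ii) holds. Since $\lambda_k$ is arbitrary, (iv) holds. Taking Dirac masses for $\nu_k$ gives (iii).

### A.5. Junction condition and nontriviality

Fix a contact time $\tau_k$ and write $q_i:=q_{k,i}$. We know that $q_0=p^-(\tau_k)$ and $q_r=p^+(\tau_k)$.

For $1\le i<r$, the factor containing $\mu_i^0$ gives $c|\mu_i^0|\ge\langle q_i,h_{j_i}(z_k,\mu_i^0)\rangle$. Dirac masses yield the Hamiltonian inequality in (2.2). For $i=0$ and $i=r$, that inequality follows from (iii) and (iv) by fixing $\omega$ and letting $t$ tend to $\tau_k$ from the left and from the right.

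The factor of the $i$-th gate gives
$$\langle q_{i-1},b_i^-\rangle-\langle q_i,b_i^+\rangle+c\big(|\mu_i^-|+|\mu_i^+|\big)\ge0 .$$
Fix one element $(a_i,\mu_i^-,\mu_i^+)$ of this factor, and let $a\in G_i$. By (2.1), the triple $(a_i+sa,\mu_i^-,\mu_i^+)$ belongs to the same factor for all $s>0$. Letting $s\to\infty$ gives $\langle q_i-q_{i-1},a\rangle\le0$. This proves (v).

Suppose that $(p,p^0,\xi)=0$. Then $c=0$ by (iv), so every chain has level $0$ and zero ends. By (R2) all the $q_{k,i}$ vanish, which contradicts the choice of the family in (A.4). Finally, if $g$ is submersive, then $\nabla g^*$ is injective, and $(p,p^0)=0$ would force $\xi=0$ by (ii). The proof of Theorem 3.1 is complete. □

## Appendix B. Proof of Theorem 3.2

### B.1. Regularity of standard itineraries and necessity of (E)

Fix a contact time $\tau_k$ and a region $X_j$ meeting $W$. By (A2), a sufficiently small $b\in K_j$ satisfies $\pm b\in V_j(z_k)+L_k$. Since $K_j+L_k=K_j$, the set $V_j(z_k)$ meets both $K_j$ and $-K_j$. Hence (R1) holds with $a=0$.

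Moreover $L_k\subset\overline{K_j}$, so $L_k$ lies in every gate, and Proposition 2.1(ii) gives (R2). The same inclusion shows that every chain satisfies
$$q_i-q_0\in L_k^\perp\qquad(0\le i\le r). \tag{B.1}$$

If $(x^*,u^*)$ is stationary, Theorem 3.1 provides a nonzero compatible multiplier for each choice of standard itineraries. By (B.1) and (A3) it has $p^0>0$, so (E) holds. This proves necessity in both parts of the theorem.

### B.2. Bounds independent of the itineraries

The multipliers whose jumps lie in the spaces $L_k^\perp$ form a closed cone in a finite-dimensional space, because $p$ is determined by one value on each arc. By (A3) and compactness, $p^0$ has a positive lower bound on the elements of norm one in this cone. The compatible multipliers with $p^0=1$ are therefore uniformly bounded.

By (A2), for each contact time and each adjacent region there are finitely many vectors $v+l$, with $v\in V_j(z_k)$ and $l\in L_k$, whose convex hull contains a ball of radius $\varrho>0$ centered at $0$. If $j_i=j$, then (2.2) and (B.1) give
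$$\varrho|q_i|\le\max\langle q_i,v+l\rangle\le c+|p^-(\tau_k)|\max|l| .$$
There are finitely many pairs $(k,j)$. Hence all covectors of the associated chains are bounded by a constant independent of the itineraries and of their lengths.

### B.3. Sufficiency in part (i)

Assume (E) and (A4), and fix $R>0$. Let $(x,u)$ be admissible, with $\|u\|_{\mathrm L^\infty}\le R$, and put $\eta:=\|x-x^*\|_{\mathrm C}$. We may assume $\eta>0$. Below, $o(\cdot)$ refers to the limit $\eta+\|u-u^*\|_{\mathrm L^1}\to0$, uniformly over such pairs.

**Step 1: the itineraries of the competitor.** Put $\rho:=2\eta/\beta_0$, and call the intervals $(\tau_k-\rho,\tau_k+\rho)$, $1\le k<N$, *windows*. For small $\eta$, assumption (A4) ensures that $x(t)$ and $x^*(t)$ lie in the same region outside the windows. On the closure of the $k$-th window, $x(t)=z_k+O(\eta)\in W$.

Let $t_1<\dots<t_r$ be the contact times of $x$ in this window. If there are none, add $\tau_k$ to the partition of $x$. Put $t_0:=\tau_k-\rho$ and $t_{r+1}:=\tau_k+\rho$. The regions $X_{j_i}$ occupied by $x$ on $(t_i,t_{i+1})$ define a standard itinerary, and $y:=\Theta\circ x$ satisfies $y(t_i)\in G_i$ for $1\le i\le r$.

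Take a multiplier with $p^0=1$ compatible with these itineraries, and set
$$\pi(t):=\langle p(t),x(t)-x^*(t)\rangle.$$

**Step 2: inside a window.** By (2.2) and Section B.2, for a.e. $t\in(t_i,t_{i+1})$,
$$\langle q_i,\dot y(t)\rangle=\langle q_i,h_{j_i}(z_k,u(t))\rangle+o(1)\le c+o(1),$$
uniformly in $i$. Summation by parts and the inclusions $q_i-q_{i-1}\in G_i^\circ$ give
$$
\begin{aligned}
\langle q_r,y(t_{r+1})\rangle-\langle q_0,y(t_0)\rangle
&=\sum_{i=0}^r\langle q_i,y(t_{i+1})-y(t_i)\rangle+\sum_{i=1}^r\langle q_i-q_{i-1},y(t_i)\rangle\\
&\le2c\rho+o(\eta).
\end{aligned}
$$
On the other hand, $\langle p,\dot x^*\rangle=c$ almost everywhere, and $p$ is Lipschitz on each arc with a uniform constant. Therefore
$$\langle q_r,x^*(t_{r+1})-z_k\rangle-\langle q_0,x^*(t_0)-z_k\rangle=2c\rho+o(\eta).$$
We subtract this equality from the preceding inequality. Using $y=x-z_k+o(\eta)$, $p(t_0)=q_0+O(\eta)$ and $p(t_{r+1})=q_r+O(\eta)$, we obtain
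$$\pi(\tau_k+\rho)-\pi(\tau_k-\rho)\le o(\eta). \tag{B.2}$$

**Step 3: outside the windows.** On the part of $I_k$ outside the windows, write $H:=H_{j(k)}$. There $u(t)\in\mathrm U_{j(k)}$ almost everywhere, so the adjoint equation and the maximization condition give
$$
\begin{aligned}
\dot\pi&\le H(x,u,p)-H(x^*,u,p)-\langle\nabla_xH(x^*,u^*,p),x-x^*\rangle\\
&\le\eta\sup_{0\le s\le1}\big|\nabla_xH(x^*+s(x-x^*),u,p)-\nabla_xH(x^*,u^*,p)\big| .
\end{aligned}
$$
The supremum is bounded and tends to zero in measure, by uniform continuity of $\nabla_xH$ on compact sets. Its integral is thus $o(1)$. Together with (B.2), this yields
$$\pi(T)-\pi(0)\le o(\eta). \tag{B.3}$$

**Step 4: the endpoints.** By the transversality condition and since $\xi\in\mathrm N_{\mathrm S}[g^*]$,
$$
\begin{aligned}
\pi(0)-\pi(T)&=\big\langle\nabla\phi^*+\nabla g^*\xi,\ (x(0)-x^*(0),\,x(T)-x^*(T))\big\rangle\\
&\le\phi(x(0),x(T))-\phi^*+\langle\xi,g(x(0),x(T))-g^*\rangle+o(\eta)\\
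&\le\phi(x(0),x(T))-\phi^*+o(\eta).
\end{aligned} \tag{B.4}
$$
Combining (B.3) and (B.4) gives $\phi(x(0),x(T))\ge\phi^*-o(\eta)$. Hence $(x^*,u^*)$ is stationary.

### B.4. Sufficiency in part (ii)

Assume (E). This time fix $\rho>0$ so small that the closed windows are disjoint, lie in $(0,T)$, and are mapped by $x^*$ into the corresponding chart domains. Let $(x,u)$ be admissible, with $\|x-x^*\|_{\mathrm C}$ small enough. Then $x$ stays in the chart domains on the closed windows, and in the same regions as $x^*$ outside the windows. The construction of Step 1 therefore applies.

The costate is now constant on each arc, $y=x-z_k$, and $h_j(x,u)=h_j(z_k,u)$. All remainders in Steps 2 and 3 vanish, whatever the control $u$, and so $\pi(T)\le\pi(0)$. Since $\phi$ is convex and $g$ is affine, (B.4) also holds without remainder. Thus $\phi(x(0),x(T))\ge\phi^*$. The proof of Theorem 3.2 is complete. □
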